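# The optimal rate of the least weighted squares for normal errors with arbitrary unknown variances

Claude

*Autonomous unpublished manuscript*

We study linear regression with $p$ coefficients and independent, conditionally normal errors whose variances are unknown and not bounded from either side. The regressors are assumed to be subexponential and to satisfy a small-ball condition. We define an explicit functional $\tau$ of the average distribution of the variances. The least weighted squares, with nonincreasing weights chosen from the data, have error at most $\tau(Cp)$ with high probability whenever $n>Cp$. If the observations are identically distributed and the variances are independent of the regressors, then no estimator achieves $\tau(cp)$ uniformly in the coefficients, even if it knows the distribution of the variances. Adaptation therefore costs only a constant factor in the sample size. We also obtain a necessary and sufficient condition for consistency in all fixed dimensions, and the exact minimax rate when only a subset of at least $Cp\log n$ variances is known to be bounded.

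*Keywords:* heteroscedasticity, weighting the order statistics, adaptive weights, minimax rate

*Classification:* 62J05, 62F35, 62C20

## 1. BASIC FRAMEWORK AND THE CHOICE OF THE WEIGHTS

Consider the model
$$Y_i=X_i'\beta^0+e_i,\qquad e_i=\sigma_iZ_i,\qquad i=1,\dots,n,$$
where $\beta^0\in\mathbb R^p$. Write $r_i(\beta)=Y_i-X_i'\beta$, and let $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$ be the ordered squared residuals. For weights $1\ge w_1\ge\dots\ge w_n\ge0$, the *least weighted squares* (LWS) solve
$$\min_\beta\ \sum_{i=1}^n w_i\,r^2_{(i)}(\beta).\tag{1}$$

Víšek [17] studied the consistency of LWS for a fixed weight function. He assumed an identification condition and variances bounded away from zero and infinity. We ask how accurately $\beta^0$ can be estimated when the variances are arbitrary, and whether some choice of weights in (1) achieves this accuracy.

The weights will come from a smoothed histogram of the absolute residuals. Throughout, $Z$ is an auxiliary standard normal variable, $u_\ell=2^\ell$ for integer $\ell$, and $K_u(x)=\exp(-x^2/2u^2)$. For $t>0$ put
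$$M_\ell(\beta,t)=\sum_{i=1}^n\mathbb E_ZK_{u_\ell}(r_i(\beta)+tZ)=\sum_{i=1}^n\frac{u_\ell}{\sqrt{u_\ell^2+t^2}}\exp\Big\{-\frac{r_i^2(\beta)}{2(u_\ell^2+t^2)}\Big\}.$$
This sequence increases to $n$.

The *cells of base $b$* are $I_b=(0,u_b]$ and $I_\ell=(u_{\ell-1},u_\ell]$ for $\ell>b$. Their masses are $n_b=M_b$ and $n_\ell=M_\ell-M_{\ell-1}$. Let $\mathcal G_b$ consist of the positive, nonincreasing, integrable functions $g$ that take a constant value $g_\ell$ on each cell. Define
$$\mathcal L(g,M)=\sum_{\ell\ge b}n_\ell\log g_\ell-\int_0^\infty g,\qquad \Psi(\beta,2^b)=\sup_{g\in\mathcal G_b}\mathcal L\big(g,M(\beta,2^b)\big).$$
By Grenander's theorem [12], $\mathcal L(\cdot,M)$ is maximized over $\mathcal G_b$ by the slope of the least concave majorant of $(0,0)$ and the points $(u_\ell,M_\ell)$, $\ell\ge b$. Thus $-\Psi$ is, up to a constant, the entropy of a monotone histogram.

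We shall use that
$$n_{\ell+1}\ge n_\ell/4\quad\text{for }\ell>b,\text{ and also for }\ell=b\text{ if }t\ge u_b.\tag{2}$$
The first case follows from $4(e^{-v}-e^{-4v})\ge e^{-4v}-e^{-16v}$, and the second from $M_{b+1}/M_b\ge2\sqrt{2/5}$. At a corner $u_\ell$ of the majorant we have $g_\ell\le n_\ell/|I_\ell|$ and $g_{\ell+1}\ge n_{\ell+1}/|I_{\ell+1}|$. Hence the maximizer satisfies $g_\ell/g_{\ell+1}\le8$ whenever (2) applies.

**Definition 1.1.** Fix $p<k<n$. Let $(\hat\beta,\hat t)$ maximize
$$\Psi(\beta,t)+k\log t\tag{3}$$
over $\beta\in\mathbb R^p$ and $t\in\{2^b:b\in\mathbb Z\}$, and let $\hat g$ be the corresponding histogram. The *adaptive weights* are $w_i=w(r_{(i)}(\hat\beta))/w(0)$, where
$$w(x)=\sum_{\ell:\,u_\ell\ge\hat t}\log\frac{\hat g_\ell}{\hat g_{\ell+1}}\cdot\frac{u_\ell}{(u_\ell^2+\hat t^2)^{3/2}}\exp\Big\{-\frac{x^2}{2(u_\ell^2+\hat t^2)}\Big\}.$$

**Conditions C1.** The pairs $(X_i,\sigma_i)$ are independent and $0<\sigma_i<\infty$. The $Z_i$ are independent standard normal variables, independent of these pairs. There are a Euclidean norm $\|\beta\|^2=\beta'\Sigma\beta$ and a constant $\Gamma\ge1$ such that, for $\|\beta\|=1$ and $v>0$,
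$$\mathbb E\big[\exp(|X_i'\beta|/\Gamma)\mid\sigma_i\big]\le2,\qquad P\big(|X_i'\beta|\le v\mid\sigma_i\big)\le\Gamma v .$$

These conditions allow any deterministic variances. They also allow any normal scale mixture as the error law, for instance the Student, Cauchy or Laplace law. Nondegenerate log-concave regressors independent of the variances, with or without an intercept, satisfy them with an absolute $\Gamma$. So does the location model $X_i=1$.

The letters $c,C$ denote positive constants depending only on $\Gamma$, and $\asymp$ means equality up to such constants.

**Theorem 1.2.** Under Conditions C1 the maximum in (3) is almost surely attained. The adaptive weights are nonincreasing, and $\hat\beta$ solves (1) with these weights. Every other solution of that problem, paired with $\hat t$, also maximizes (3).

*Proof.* Observation $i$ contributes at most $Cu_\ell/(|r_i|+t)$ to $M_\ell$. Therefore
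$$\Psi(\beta,t)\le\sum_\ell n_\ell\log(n/|I_\ell|)\le n\log(Cn)-\sum_i\log(|r_i(\beta)|+t).$$
Almost surely any $p+1$ of the vectors $(X_i',Y_i)$ are linearly independent. Then $|r_{(p+1)}(\beta)|/(1+\|\beta\|)$ is bounded away from zero, so (3) tends to $-\infty$ as $\|\beta\|+|\log t|\to\infty$.

For $g\in\mathcal G_b$ with $g_\ell/g_{\ell+1}\le8$, summation by parts gives $\mathcal L(g,M)=n\log g_b-\int g-\sum_i\rho(r_i)$, where
$$\rho(x)=\sum_{\ell\ge b}\log(g_\ell/g_{\ell+1})\{1-\mathbb EK_{u_\ell}(x+tZ)\}.$$
For fixed $t$ these functions are uniformly Lipschitz. Hence $\Psi(\cdot,t)$ is continuous and the maximum exists.

For $(\hat g,\hat t)$ the function $\rho$ is concave in $x^2$, with derivative $w(x)/2$. Thus, for every $\beta$,
$$0\le\sum_i\{\rho(r_{(i)}(\beta))-\rho(r_{(i)}(\hat\beta))\}\le\frac{w(0)}2\sum_iw_i\{r^2_{(i)}(\beta)-r^2_{(i)}(\hat\beta)\}.$$
The remaining assertions follow. □

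**Definition 1.3.** Let $G$ be the sum of the laws of $\sigma_1,\dots,\sigma_n$, and put $a=a(u,\sigma)=u/\sqrt{u^2+\sigma^2}$. Define
$$N(u)=\int a\,dG,\quad m(u)=\int a^3\,dG,\quad j=\frac{m^2}N,\quad J(R)=2R^2\int_R^\infty\frac{j(u)}{u^3}\,du .$$
For $0<k<n$, let $\tau(k)$ be the smallest minimizer of
$$R\longmapsto\int_1^R\{J(u)-k\}\,\frac{du}u .$$

Roughly, $N(u)$ errors fall in $[-u,u]$, and $m(u)$ of them form a peak above a flat background. So $j(u)$ is the squared signal-to-noise ratio of that peak. The equation $J=k$ may have many roots, and $\tau(k)$ selects one of them by comparing areas. Theorems 2.5 and 3.4 show that this root governs the error.

**Remark 1.4.** For a fixed error law and fixed $p$, adaptation is classical (Bickel [3]), and Čížek [5] proposed data-dependent weights for LWS. The location model with arbitrary unknown variances was studied by Chierichetti et al. [4], Pensia, Jog and Loh [16], and Devroye et al. [10]. For the case in which only a subset of the variances is bounded, Liang and Yuan [15] proved lower bounds, which Compton and Valiant [7] matched up to logarithmic factors.

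Closest to our results are [8] and Han, Shetty and Shkrob [14], who approach the two-point Hellinger benchmark of the error mixture, and Compton and Schramm [6], who treat heteroscedastic and adaptive regression. As far as we know, all earlier guarantees for arbitrary variances lose at least logarithmic factors. Some of these factors are real, as Corollary 3.6 shows. An exact answer therefore needs a new lower bound as well as a new estimator.

**Remark 1.5.** Several ingredients come from other work. Minimum entropy estimation appears in [19], and a penalty for precision in Wallace and Freeman [18]. Joint fitting of a location and a scale mixture is used in [14], and smoothing of a likelihood in Gupta et al. [13]. For Gaussian designs with $p/n$ fixed, an equation analogous to $J=k$ was found by Bean et al. [2], and a potential selecting among its roots appears in Barbier et al. [1]. Section 3 splits the posterior according to the distance from the truth, as El Alaoui and Krzakala [11] do in another model.

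## 2. ALL SOLUTIONS ARE CLOSE TO THE TRUE COEFFICIENTS

Assume Conditions C1. By equivariance we take $\beta^0=0$ and $\Sigma=I$. Put $\kappa=m/N$ and abbreviate $N_\ell=N(u_\ell)$, and similarly for other functions. The elementary facts in Lemma A.1 will be used without comment.

Fix $x\ge0$ and a number $K$ with $p+x\le K<n$. Choose $t^*=2^{b^*}\le\tau(K)<2t^*$, so that $N(t^*)\ge K/4$. We shall compare every distant pair $(\beta,t)$ with $(0,t^*)$.

A pair has *level $L$* if $R/2<\max(\|\beta\|,t)\le R$, where $R=2^L$. Put
$$d=L-b^*,\qquad y=p+x+2\log d,\qquad z=(p+x)d,\qquad B=L-q,\qquad J=J(R).$$
The integer $q\ge3$ will be fixed in the proof of Theorem 2.5. Primed constants may depend on $q$, while unprimed ones do not. We consider only $d\ge d_0$, with $d_0-q$ sufficiently large.

An event is called *good* if its probability is at least $1-Ce^{-y}$. Since $\log^2d\le Cd$,
$$\sqrt{yN(u)}+y\le C\sqrt{zN(u)}\qquad(u\ge t^*).\tag{4}$$

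Write $M_\ell=M_\ell(\beta,t)$ and $M^*_\ell=M_\ell(0,t^*)$. Then $\mathbb EM^*_\ell=N^*_\ell$, where $N^*$ and $m^*$ are defined like $N$ and $m$, with $\sigma^2+t^{*2}$ in place of $\sigma^2$. We have $N^*\le N$. For $u\ge t^*$ we also have $N^*\asymp N$ and $m^*\asymp m$.

**Lemma 2.1.** Let $v_\ell$ be the value of $R^2\kappa(u)/u^2$ at $u=\max(u_\ell,R)$. For a pair of level $L$, the differences $A_\ell=N_\ell^*-\mathbb EM_\ell$ satisfy
$$c\,v_\ell N_\ell\le A_\ell\le C(R/u_\ell)^2m_\ell\qquad(\ell\ge B).\tag{5}$$
Moreover,
$$|\mathbb EM_\ell/u_\ell-N(R)/R|\le Cm(R)/R\qquad(\ell\le L).\tag{6}$$

*Proof.* Condition on $\sigma_i=\sigma$ and put $\zeta=tZ-X_i'\beta$. Then $\mathbb E\zeta^2\le CR^2$. Also $\mathbb E\varphi(\zeta)\le CR^{-1}\int\varphi$ for every even unimodal $\varphi\ge0$. If $t>R/2$, this holds because $\zeta$ has density at most $C/R$. Otherwise it follows from the small-ball condition, since $\mathbb E\varphi(\cdot+tZ)$ is a mixture of indicators of centred intervals.

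Let $u=u_\ell$ and $s^2=u^2+\sigma^2$. The $i$th term of $M_\ell$ has conditional mean $a\,\mathbb E\exp(-\zeta^2/2s^2)$, and the two facts above give
$$1-\mathbb E\exp(-\zeta^2/2s^2)\asymp\min(1,R^2/s^2).$$
For $(0,t^*)$ and $\ell\ge B$, the same expression is at most $(t^*/u_B)^2\min(1,R^2/s^2)$. Since $t^*/u_B$ is small,
$$A_\ell\asymp\int a\min(1,R^2/s^2)\,dG .$$
This gives the upper bound in (5), and the lower bound for $u\ge R$.

For $u<R$ the minimum is at least $a(R,\sigma)^2$. Both this function and $a(u,\sigma)/a(R,\sigma)$ decrease in $\sigma$. Chebyshev's association inequality for the measure $a(R,\sigma)\,dG$ therefore gives $A_\ell\ge cN_\ell\kappa(R)$.

For (6), compare $s^{-1}\mathbb E\exp(-\zeta^2/2s^2)$ with $a(R,\sigma)/R$. Both are at most $C/R$ when $\sigma\le R$. Both equal $1/\sigma+O(R^2/\sigma^3)$ when $\sigma>R$. □

For a pair of level $L$, let $\tilde M$ be the least concave majorant of $(0,0)$ and $(u_\ell,M_\ell)$, $\ell\ge B$. Let $g\in\mathcal G_B$ be its slope, and put
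$$\lambda_\ell=\min\{\log8,\ \log(g_\ell/g_{\ell+1})\}.$$
We first show that a distant pair gains little from the cells below $u_B$.

**Lemma 2.2.** On a good event, all pairs $(\beta,2^b)$ of level $L$ satisfy
$$\Psi(\beta,2^b)\le\mathcal L(g,M^*)+\sum_{\ell\ge B}\lambda_\ell(M_\ell-M^*_\ell)+C\{2^{-q}J+p(L-b)+z\}.$$

*Proof.* Summation by parts gives
$$\mathcal L(g,M)-\mathcal L(g,M^*)=\sum_{\ell\ge B}\log(g_\ell/g_{\ell+1})(M_\ell-M_\ell^*).\tag{7}$$
If $b\ge B$, then $\mathcal G_b\subset\mathcal G_B$, and by (2) the truncation in $\lambda_\ell$ has no effect. The assertion follows in this case.

Suppose that $b<B$, so that $R/2<\|\beta\|\le R$. Use the cells of base $b$ and put
$$\mu_\ell=|I_\ell|\frac{N(R)}R,\qquad S=\sum_{\ell=b}^{B+1}D(n_\ell,\mu_\ell),\qquad D(\nu,\mu)=\nu\log\frac\nu\mu-\nu+\mu .$$

*Merging the cells.* Replace any $h\in\mathcal G_b$ on $(0,u_B]$ by its average $\bar h$ there. The result lies in $\mathcal G_B$ and has the same integral. By Lemma A.3(i), $\sum_{\ell\le B}n_\ell\log(h_\ell/\bar h)\le S$. Hence $\Psi(\beta,2^b)\le\mathcal L(g,M)+S$.

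*Truncating the coefficients.* The truncation can affect only the term $\ell=B$ of (7), and only if $M_B>8n_{B+1}$. Its cost is then at most $M_B\log(M_B/n_{B+1})$.

In that case either $n_{B+1}\le\mu_{B+1}/2$ or $M_B\ge4\mu_{B+1}$. Since $\sum_{\ell\le B}\mu_\ell=\mu_{B+1}$, both alternatives give $\mu_{B+1}\le CS$. By (2), $n_{B+1}\ge c\sum_{\ell\le B}8^{\ell-B}n_\ell$. Jensen's inequality and Lemma A.3(i) now yield
$$M_B\log\frac{M_B}{n_{B+1}}\le C\sum_{\ell\le B}n_\ell(B-\ell+1)\le CS+C\sum_{\ell\le B}\mu_\ell e^{(B-\ell+1)/2}\le CS .$$

*Bounding $S$.* Put $Q=2^{L-b}$ and $y_b=y+Cp(L-b)$. Cover the shell $R/2<\|\beta\|\le R$ by $(CQ^3)^p$ balls of radius $2^bQ^{-2}$ with centres in the shell. Apply Lemma A.3(iii) at each centre. Apply Lemma A.2 on each ball for fixed $Z$, and then average over $Z$.

With probability at least $1-e^{-y-(L-b)}$ we obtain two bounds. First, $\sum_{\ell=b}^{B+1} D(n_\ell,\mathbb En_\ell)\le Cy_b$ at every centre. Second, within each ball every $n_\ell-\mathbb En_\ell$ varies by at most
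$$CQ^{-2}\big(\sqrt{y_bN(R)}+y_b\big)\le CQ^{-2}(L-b)\sqrt{zN(R)} .$$
As $\mu_\ell\ge N(R)/Q$, the squares of these variations, divided by $\mu_\ell$, sum to at most $Cz$.

By (6), throughout the shell,
$$\sum_{\ell=b}^{B+1}(\mathbb En_\ell-\mu_\ell)^2/\mu_\ell\le C2^{-q}j(R)\le C2^{-q}J .$$
Lemma A.3(ii) gives $S\le C\{2^{-q}J+p(L-b)+z\}$. Finally, sum the exceptional probabilities over $b$. □

The next lemma treats the large cells. They may be very numerous, so it is essential that their fluctuations cancel between the two pairs.

**Lemma 2.3.** Put $\eta(u)=C'\sqrt{zN(u)}\,(u/R)^{1/4}$, with $C'$ sufficiently large. On a good event, all pairs of level $L$ satisfy
$$g_B\le g^+:=\frac{N_B^*+\eta_B}{u_B},\qquad \sum_{\ell\ge B}\lambda_\ell(M_\ell-M_\ell^*)\le-cJ+C'z .$$

*Proof.* Sums run over $\ell\ge B$ unless indicated otherwise. Write $M_\ell-M_\ell^*=-A_\ell+U_\ell$, so that $U_\ell$ is centred. Put $\theta_\ell=(R/u_\ell)\sqrt{N_\ell}$. Then
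$$\theta_{\ell+1}\le\theta_\ell/\sqrt2,\qquad\sum\kappa_\ell^2\theta_\ell^2\le C'J.\tag{8}$$

The points $(\beta,tZ)$ and $(0,t^*Z)$ lie in the centred ball of radius $R(1+|Z|)$. Lemma A.2, Minkowski's inequality and (4) show that the supremum of $|U_\ell|$ over the level has $L^y$ norm at most $C\sqrt z\,\theta_\ell$. By Bernstein's inequality, $M_\ell^*-N_\ell^*$ has $L^y$ norm at most $C\sqrt{zN_\ell}$.

Apply Markov's inequality of order $y$ to $\sum\sup|M_\ell-\mathbb EM_\ell|/\eta_\ell$. On a good event, $|M_\ell-\mathbb EM_\ell|\le\eta_\ell$ for all $\ell\ge B$ and all pairs of the level. The function $N^*+\eta$ is concave and $A_\ell\ge0$, so
$$N_\ell^*-A_\ell-\eta_\ell\le\tilde M_\ell\le N_\ell^*+\eta_\ell .\tag{9}$$
In particular $g_B\le g^+$.

*The drift.* Put $\delta_\ell=u_\ell(g_\ell-g_{\ell+1})$. Since $\delta_\ell\le u_\ell g_\ell\le\tilde M_\ell$, we have $\lambda_\ell\ge\delta_\ell/\tilde M_\ell$. By (9), $\lambda_\ell N_\ell\ge\delta_\ell-\eta_\ell$. Also
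$$\sum_{i=B}^\ell\delta_i=2\tilde M_\ell-\tilde M_{\ell+1}\ge m_\ell^*-2A_\ell-C\eta_\ell .$$
By (5), this is at least $cm_\ell-C\eta_\ell$ for $\ell\ge L_1=L+C$.

The sequence $v_\ell$ is nonincreasing and tends to zero. By (8) and the Cauchy–Schwarz inequality, $\sum v_\ell\eta_\ell\le C'\sqrt{zJ}$. Thus (5) and summation by parts give
$$\sum\lambda_\ell A_\ell\ge c\sum_{\ell\ge L_1}(v_\ell-v_{\ell+1})m_\ell-C'\sqrt{zJ}.$$

For $\ell\ge L_1$ write $v_\ell=m_\ell\omega_\ell$, where $\omega_\ell=R^2/(u_\ell^2N_\ell)$ and $\omega_{\ell+1}\le\omega_\ell/4$. Reading $m_{L_1-1}$ as zero, the sum on the right equals
$$\sum_{\ell\ge L_1}\omega_\ell m_\ell(m_\ell-m_{\ell-1})\ge\frac12\sum_{\ell\ge L_1}\omega_\ell(m_\ell^2-m_{\ell-1}^2)\ge\frac38\sum_{\ell\ge L_1}\omega_\ell m_\ell^2\ge cJ .$$
Hence
$$\sum\lambda_\ell A_\ell\ge cJ-C'\sqrt{zJ}.\tag{10}$$

*The fluctuation.* Let $\bar g\in\mathcal G_B$ be the slope of the linear interpolation of $N^*$, and put $\gamma_\ell=u_\ell(\bar g_\ell-\bar g_{\ell+1})/N_\ell^*$. We have
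$$N_\ell^*-Cm_\ell\le u_\ell\bar g_{\ell+1}\le u_\ell\bar g_\ell\le N_\ell^*,$$
so $0\le\gamma_\ell\le\min(1,C\kappa_\ell)$. By (9), $u_\ell g_\ell$ and $u_\ell g_{\ell+1}$ differ from their barred versions by at most $C\{\eta_\ell+(R/u_\ell)^2m_\ell\}$. Consequently
$$|\lambda_\ell-\gamma_\ell|\le C\epsilon_\ell,\qquad\epsilon_\ell=\kappa_\ell^2+(R/u_\ell)^2\kappa_\ell+\eta_\ell/N_\ell .$$
When $\epsilon_\ell$ is small, this follows by expanding the logarithm. Otherwise it holds because $\lambda_\ell$ and $\gamma_\ell$ are bounded.

We claim that $\sum\epsilon_\ell\theta_\ell\le C'(\sqrt J+\sqrt z)$. In $\sum\kappa_\ell^2\theta_\ell$, the terms with $\theta_\ell\ge\sqrt J$ contribute at most $C'\sqrt J$ by (8). The remaining terms are dominated by a geometric series with sum $C\sqrt J$. The second part of $\epsilon_\ell$ is handled by Cauchy–Schwarz. The third gives $C'\sqrt z\sum(R/u_\ell)^{3/4}$. This proves the claim.

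Both $\gamma_\ell$ and $\epsilon_\ell$ are deterministic. Minkowski's and Markov's inequalities therefore bound $\sum\epsilon_\ell\sup|U_\ell|$ by $C'(\sqrt{zJ}+z)$ on a good event. Lemma A.2, applied with the coefficients $\gamma_\ell$, and (8) give the same bound for $\sup|\sum\gamma_\ell U_\ell|$. Combining these bounds with (10) completes the proof. □

It remains to show that the true coefficients do gain from the small cells.

**Lemma 2.4.** With probability at least $1-Ce^{-cK}$,
$$M_\ell^*\ge N_\ell^*/2\qquad\text{for all }\ell\ge b^*.\tag{11}$$
On the intersection of (11) with a good event, every $g\in\mathcal G_B$ with $g_B\le g^+$ satisfies
$$\Psi(0,t^*)\ge\mathcal L(g,M^*)+\Big[c\sum_{\ell=b^*}^Lj_\ell-C'(J+z)\Big]_+ .$$

*Proof.* Group the indices according to the interval $[1.5^i,1.5^{i+1})$ that contains $N_\ell^*/N_{b^*}^*$. At the first index of each group, Chernoff's bound gives $P(M_\ell^*<3N_\ell^*/4)\le e^{-cN_\ell^*}$. Summation and monotonicity prove (11).

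Now let $\bar g\in\mathcal G_{b^*}$ be the slope of the interpolation of $N^*$. Put $\varphi=\log_+(\bar g/g^+)$, which is nonincreasing and vanishes beyond $u_B$. Then $ge^\varphi\in\mathcal G_{b^*}$. With $n^*_\ell$ denoting the masses of $M^*$,
$$\mathcal L(ge^\varphi,M^*)-\mathcal L(g,M^*)\ge\sum n_\ell^*\varphi_\ell-g^+\int(e^\varphi-1).$$
The right side has mean
$$F=\int\bar g(\varphi-1+e^{-\varphi})=\int_{\bar g>g^+}D(\bar g,g^+).$$

Split $\varphi=(\varphi-1)_++\min(\varphi,1)$. The first part gives a nonnegative combination of the $M^*_\ell$ with mean at most $F$. By (11), it falls short of its mean by at most $F/2$. The second part gives a sum of independent nonnegative variables with total second moment at most $3F$. On a good event it falls short by at most $\sqrt{6Fy}\le F/4+6y$. The gain is therefore at least $F/4-6y$.

The integral of $D(\bar g,g^+)$ over $(0,u_B]$ can only decrease if $g^+$ is replaced by the average of $\bar g$. Halve this interval repeatedly. The chain rule for relative entropy and Pinsker's inequality give
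$$\int_0^{u_B}D(\bar g,g^+)\ge\sum_{\ell=b^*}^{B-1}\frac{(2N_\ell^*-N_{\ell+1}^*)^2}{2N_{\ell+1}^*}\ge c\sum_{\ell=b^*}^{B-1}j_\ell .$$
The region where $\bar g\le g^+$ contributes at most
$$u_B(g^+-\bar g_{B+1})^2/g^+\le C(\eta_B+m_B)^2/N_B\le C'(z+J).$$
Finally, $\sum_{\ell=B}^Lj_\ell\le C'J$. We may take the positive part because $g$ itself belongs to $\mathcal G_{b^*}$. □

**Theorem 2.5.** Let Conditions C1 hold. There are constants $C_0,C_1$, depending only on $\Gamma$, with the following property. If $k\ge C_0p$, $x\ge0$ and $C_1(k+x)<n$, then with probability at least $1-e^{-x}$ every maximizer of (3) satisfies
$$\|\hat\beta-\beta^0\|\le\tau\big(C_1(k+x)\big).$$
The same holds for every LWS solution with the adaptive weights.

*Proof.* Fix $q$ so large that the term $C2^{-q}J$ in Lemma 2.2 is at most half of the term $cJ$ in Lemma 2.3. Bound the positive part in Lemma 2.4 from below by a small multiple of its argument. The three lemmas then give, for all pairs of level $L$,
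$$\Psi(\beta,2^b)-\Psi(0,t^*)\le Cp(L-b)+C'z-c'\Big(J+\sum_{\ell=b^*}^Lj_\ell\Big).$$
By the definition of $\tau$,
$$K\log\frac R{\tau(K)}\le\int_{\tau(K)}^RJ(u)\frac{du}u\le\frac{J(R)}2+\int_{\tau(K)}^Rj(u)\frac{du}u .$$
Hence $J+\sum j_\ell\ge cKd$. For large $C_0$, the value of (3) at $(\beta,2^b)$ minus its value at $(0,t^*)$ is therefore at most
$$\{k+C'(p+x)-c'K\}\,d .$$
This is negative if $K$ is a sufficiently large multiple of $k+x$.

The exceptional probabilities sum to at most $Ce^{-cK}+Ce^{-p-x}\sum_{d\ge d_0}d^{-2}\le e^{-x}$. Outside them no maximizer has $d\ge d_0$, so $\|\hat\beta\|\le2^{d_0}\tau(K)\le\tau(4^{d_0}K)$. Theorem 1.2 gives the last assertion. □

## 3. NO ESTIMATOR DOES BETTER

The lower bound concerns identically distributed observations.

**Conditions C2.** Conditions C1 hold, the pairs $(X_i,\sigma_i)$ are identically distributed, $X_i$ is independent of $\sigma_i$, and $\Sigma=\mathbb EX_iX_i'$.

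Take $\Sigma=I$. Fix $0<k<n$, and put $R=\tau(k)$ and $R_i=2^{-i}R$. The only properties of $R$ that we need are
$$J(R)\le Ck,\qquad\sum_{l=0}^ij(R_l)\le Ck(i+1)\quad(i\ge0).\tag{12}$$
They follow from Lemma A.1 and the minimizing property of $R$.

Replace $\sigma$ by $\min(\sigma,A)$. As $A\to\infty$, the law of the data converges in total variation and $j$ converges uniformly. We may thus assume that $\sigma$ is bounded, which makes the entropies below finite.

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, so that the errors have density $f=n^{-1}\int\phi_\sigma\,dG$. Define $f^{[u]}$ by replacing $f$ on $[-u,u]$ with its average $\bar f$ over that interval. Then $n\bar f\asymp N(u)/u$. Separating $\sigma\le u$ from $\sigma>u$ gives
$$nf=h_0+h_1-h_2,\qquad\int h_1\le Cm(u),\qquad0\le h_2(x)\le Cx^2m(u)/u^3,\tag{13}$$
where $h_0$ is constant and $h_1\ge0$ is even and unimodal.

**Lemma 3.1.** Let $\xi$ be independent of $e_1$, with $P(|\xi|\le v)\le2\Gamma v/u$ for all $v>0$. Then
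$$\mathbb E\frac{f(e_1+\xi)}{f^{[u]}(e_1)}\le1+C\Big(1+\frac{\mathbb E\xi^2}{u^2}\Big)\frac{j(u)}n .$$

*Proof.* The expectation minus one, multiplied by $n$, equals
$$\frac1{n\bar f}\,\mathbb E\int_{-u}^u\{nf(x)-n\bar f\}\,(h_1-h_2)(x+\xi)\,dx .$$
On this interval $|nf-n\bar f|\le h_1+Cm(u)/u$. Since $h_1*h_1$ is even and unimodal, $\mathbb E(h_1*h_1)(\xi)\le Cm(u)^2/u$. The other terms are bounded directly by (13). □

Put $\Lambda_i=\prod_{l=1}^nf^{[R_i]}(e_l)$.

**Lemma 3.2.** For $0<\varepsilon<1$, with probability at least $1-2\varepsilon$,
$$\Lambda_i\le\varepsilon^{-1}e^{Cki/\varepsilon}\Lambda_0\qquad\text{for all }i\ge1 .$$

*Proof.* At stage $i$ reveal the errors outside $[-R_i,R_i]$. Let $T_i$ be the number of unrevealed errors. Conditionally, these errors are independent with density proportional to $f$ on that interval.

Hence $\Lambda_{i+1}/\Lambda_i$ has conditional mean $(1+\chi_i)^{T_i}$, where $\chi_i$ is the average of $(f^{[R_{i+1}]}/f^{[R_i]}-1)^2$ over the interval. By (13), $\chi_i\le C\kappa(R_i)^2$.

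The sequences $(\Lambda_i/\Lambda_0)\exp(-\sum_{l<i}T_l\chi_l)$ and $T_i/\mathbb ET_i$ are nonnegative supermartingales starting at one. Each stays below $1/\varepsilon$ with probability at least $1-\varepsilon$. As $\chi_i\,\mathbb ET_i\le Cj(R_i)$, the assertion follows from (12). □

Give $\beta^0$ the prior $\pi=N(0,R^2I/p)$. Let $\mathcal Z=\int\prod_lf(r_l(\beta))\,\pi(d\beta)$ be the density of the responses given the design.

**Lemma 3.3.** With probability at least $1-2\varepsilon$, we have $\Lambda_0\le\varepsilon^{-1}e^{C(k+1)/\varepsilon}\mathcal Z$.

*Proof.* Put $f_R=f*\phi_R$ and $W=\log\Lambda_0-\sum_l\log f_R(Y_l)$. By Markov's inequality, $\prod_lf_R(Y_l)\le\mathcal Z/\varepsilon$ with probability at least $1-\varepsilon$. It suffices to prove $\mathbb EW_+\le C(k+1)$.

Lemma 3.1, with $\xi=X_1'\beta^0+RZ$, gives
$$\mathbb E[e^{-W}\mid\beta^0]\le\exp\{Ck(1+\|\beta^0\|^2/R^2)\}.$$
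Thus $\mathbb EW_-\le1+Ck$, and it remains to bound $\mathbb EW$.

Given $(X_1,\sigma_1)$, the response $Y_1$ is centred normal with variance $\sigma_1^2+R^2\|X_1\|^2/p$. The function $-\log f_R(x)$ is concave in $x^2$. Jensen's inequality yields
$$\mathbb EW\le n\int f^{[R]}\log\frac{f^{[R]}}{f_R}+n\int(f^{[R]}-f_R)\log f_R .\tag{14}$$

Write $s^2=\sigma^2+R^2$, $a=R/s$ and $v=x/s$. Considering $\sigma\le R$ and $\sigma>R$ separately gives
$$|\phi_\sigma^{[R]}(x)-\phi_s(x)|\le Ca^2(1+v^2)\phi_s(x).$$
This difference integrates to zero over each half-line. Its primitive is therefore bounded by $CRa|v|\phi_s(x)$. Also $|\phi_s'|=a|v|\phi_s/R$.

Bound the first term of (14) by the $\chi^2$ divergence, and integrate the second by parts. We obtain
$$\mathbb EW\le C\int\frac{\big(\int\psi_s\phi_s\,dG\big)^2}{\int\phi_s\,dG}\,dx,\qquad\psi_s=a^2(1+v^2)+a|v| .$$

Expand the square over pairs $s\le s'$. For such pairs, $\psi_s\psi_{s'}\le C(1+v^2)^2R^2/s'^2$. By the monotone likelihood ratio of the normal scale family,
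$$\frac{\int_{s'\ge s}s'^{-2}\phi_{s'}(x)\,dG}{\int_{s'\ge s}\phi_{s'}(x)\,dG}\le\frac{\int_{s'\ge s}s'^{-3}\,dG}{\int_{s'\ge s}s'^{-1}\,dG}\le\frac{\int\min(1,s/s')^3\,dG}{s^2\int\min(1,s/s')\,dG}\le\frac{C\kappa(s)}{s^2}.$$
Hence $\mathbb EW\le CR^2\int\kappa(s)s^{-2}\,dG$. On the other hand, since $j=\kappa m$,
$$J(R)\ge2R^2\int\!\!\int_s^{2s}\kappa(u)\,a(u,\sigma)^3u^{-3}\,du\,dG\ge cR^2\int\kappa(s)s^{-2}\,dG .$$
By (12), $\mathbb EW\le Ck$. □

**Theorem 3.4.** Let Conditions C2 hold and let $n\ge p$. For every $\alpha\in(0,1)$ there is $c_\alpha>0$, depending only on $\alpha$ and $\Gamma$, such that every estimator $T$ satisfies
$$\sup_{\beta^0}P\big(\|T-\beta^0\|>\tau(c_\alpha p)\big)\ge1-\alpha .$$
The estimator may depend on $G$ and on the law of the regressors.

*Proof.* Put $\varepsilon=\alpha^2/6$ and $S_i=\{\beta:R_i/2<\|\beta-\beta^0\|\le R_i\}$. Anderson's inequality and the lower tail of the $\chi^2$ law give $\pi(S_i)\le(2^{-i}\sqrt e)^p$.

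Apply Lemma 3.1 for each $\beta\in S_i$, followed by (12) and Markov's inequality. With probability at least $1-\varepsilon$, for all $i\ge1$,
$$\int_{S_i}\prod_lf(r_l(\beta))\,\pi(d\beta)\le\frac{2i^2}\varepsilon\,e^{Cki}(2^{-i}\sqrt e)^p\Lambda_i .$$

Take $k$ to be a sufficiently small multiple of $\varepsilon p$. By Lemmas 3.2 and 3.3, with probability at least $1-5\varepsilon$ the posterior mass of every $S_i$ is at most
$$C_\varepsilon i^2\big(2^{-i}e^{1/2+i/10}\big)^p\le2C_\varepsilon i^2e^{-i/2}.$$
For a large $H=H(\varepsilon,\Gamma)$, the expected posterior mass within distance $R_H$ of $\beta^0$ is thus at most $6\varepsilon$.

Given the data, $\beta^0$ and a fresh posterior draw are independent and identically distributed. If both lie within $R_H/2$ of $T$, they lie within $R_H$ of each other. By Jensen's inequality,
$$P(\|T-\beta^0\|\le R_H/2)^2\le6\varepsilon=\alpha^2 .$$
Finally, $R_H/2\ge\tau(4^{-H-1}k)$. □

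**Corollary 3.5.** Suppose that for each $n$ a law of the variances is given, with functional $\tau_n$. Let Conditions C2 hold in every dimension with the same $\Gamma$. Estimators consistent uniformly in $\beta^0$ exist in every fixed dimension if and only if $\tau_n(k)\to0$ for every $k$. In that case LWS with the adaptive weights and $k=C_0p$ are consistent.

*Proof* follows from Theorems 2.5 and 3.4. □

**Corollary 3.6.** Let the regressors be as in Conditions C2, let $n\ge2$, and let $Cp\log n\le h\le n$. Consider all deterministic variance vectors with $\sigma_i\le1$ for at least $h$ indices. Put
$$\omega=\frac{\sqrt{np^3}}{h^2},\qquad\varrho=\begin{cases}\omega^{1/3},&\omega\le1,\\ \omega\log(e\omega),&\omega>1.\end{cases}$$
For each such vector, LWS with the adaptive weights and $k=C_0p$ have error at most $C\varrho$ with probability at least $0.9$. For any estimator, there are such a vector and a $\beta^0$ for which the error exceeds $c\varrho$ with probability at least $0.9$.

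*Proof. Upper bound.* Let $K$ be the multiple of $p$ supplied by Theorem 2.5, and put $R=\tau(K)$. We have $m(u)\ge ch$ for $u\ge1$. If $R\le2$, then
$$K\ge R^2J(2)/4\ge cR^2\{h^2/N(2)+N(2)^2/n\}\ge cR^2(h^4/n)^{1/3},$$
so $R\le C\omega^{1/3}\le C\varrho$.

If $R>2$, use $N(R)\le2\sqrt{Kn}$ and $N(1)-N(R)/R\ge ch$. They give
$$K\log R\ge ch\int_1^R\kappa(u)\frac{du}u=ch\log\frac{RN(1)}{N(R)}\ge ch\log\Big(1+\frac{chR}{\sqrt{Kn}}\Big).$$
Since $h/K$ is large, the last logarithm is at most $\frac12\log R$, which forces $R\le n$. As $h\ge Cp\log n$, that logarithm is then at most one. Linearizing it gives $R/\log R\le C\omega$, and so $R\le C\varrho$.

*Lower bound.* Put $k=c_\alpha p$ with $\alpha=0.05$. If $h>n/4$, take all $\sigma_i=1$. Then $J(u)\le Cnu^2$ and $\tau(k)\ge c\sqrt{p/n}\ge c\varrho$.

Otherwise take $G=2h\delta_1+(n-2h)\delta_A$ with $A\ge1$. Independent draws from $G/n$ belong to the class except with probability $e^{-h/4}$. It therefore suffices to bound $\tau(k)$ from below. The inequalities $m(u)\le2h\min(1,u)^3+n\min(1,u/A)^3$ and $N(u)\ge cn\min(1,u/A)$ imply
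$$J(u)\le C\frac{h^2A}n\min(u^2,1/u)+C\frac{nu^2}{A^2}.$$
The choice $A=(n/h)^{2/3}$ gives $\tau(k)\ge c\omega^{1/3}$, which settles bounded $\omega$.

For large $\omega$, take $A=\delta nk(\log\omega)/h^2$ with a small constant $\delta$. Put $\bar R=\delta A\sqrt{k/n}\asymp\omega\log\omega$. For every $s\le\bar R/e$,
$$\int_s^{\bar R}J(u)\frac{du}u\le C\delta k\min(1,1/s)\log\omega+C\delta^2k<k\log\frac{\bar R}s .$$
To check the last inequality, consider $s\le\sqrt\omega$ and $s>\sqrt\omega$ separately. No such $s$ is a minimizer in Definition 1.3, so $\tau(k)>\bar R/e$. □

## 4. CONCLUDING REMARKS

For a given law of the variances, $\tau(k)$ depends only on $k/n$. Under Conditions C2, Theorems 2.5 and 3.4 therefore say that the adaptive LWS with $Cn$ observations match the best estimator that has $n$ observations and knows this law. The constant depends on $\Gamma$ and the confidence level, but not on the law or the dimension. In the location model with $C\log n\le h\le n^{1/4}$, Corollary 3.6 gives the rate $\sqrt n\,h^{-2}\log(en/h^4)$. This exceeds the lower bound of [15] by a logarithmic factor.

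The results have some limits. The lower bound for a prescribed $G$ concerns independently drawn variances, although the upper bound also covers deterministic ones. Our assumptions do not contain those of [17], which allows other error shapes, discrete regressors and heavier-tailed regressors. The criterion (3) is nonconvex, and we make no claim about computing its maximum efficiently. Computational questions for this model are studied in [6].

## 5. APPENDIX

**Lemma A.1.**

(i) The function $N$ is concave and increases from $0$ to $n$. The function $m$ is increasing, and $\kappa(u)/u^2$ is nonincreasing. Moreover,
$$(N(u)/u)'=-m(u)/u^2,\qquad m(u)\le2N(u)-N(2u)\le m(2u).$$
Each of $N,m,\kappa,j,J$ varies by at most an absolute factor on $[u,2u]$.

(ii) We have $uJ'=2(J-j)$, $j\le3J/2$ and $N^2/4n\le J\le2N$. The function $J(u)/u^2$ is nonincreasing.

(iii) The function $\tau$ is well defined and nondecreasing on $(0,n)$. It satisfies $J(\tau(k))=k$ and $\tau(k/4)\le\tau(k)/2$.

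*Proof.* The function $a$ is increasing and concave in $u$, and $(a/u)'=-a^3/u^2$. The function $N(u)/u$ is log-convex in $u^2$, with logarithmic derivative $-\kappa/2u^2$. These facts give (i).

For $v\ge u$ we have $j(u)u/v\le j(v)\le N(u)v/u$. Together with the definition of $J$, this gives all of (ii) except $J\ge N^2/4n$. For that bound, choose $v$ with $N(v)/v=N(u)/2u$. Then $vN(u)/u\le2n$, and Cauchy–Schwarz gives
$$\frac{N(u)}{2u}=\int_u^v\frac{m(s)}{s^2}\,ds\le\Big(\frac{J(u)}{2u^2}\Big)^{1/2}\Big(\int_u^v\frac{N(s)}s\,ds\Big)^{1/2}\le\frac{\sqrt{nJ(u)}}u .$$

Since $J(0+)=0$ and $J(\infty)=n$, a minimizer exists and solves $J=k$. The smallest minimizer is the smallest $s$ for which $\int_s^R(J-k)\,du/u\ge0$ for all $R\ge s$. This description and $J(u/2)\ge J(u)/4$ prove (iii). □

**Lemma A.2.** Let Conditions C1 hold with $\Sigma=I$, and let $0\le\gamma_\ell\le1$ for $\ell\ge\ell_0$. Put
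$$\varphi=\sum_{\ell\ge\ell_0}\gamma_\ell(1-K_{u_\ell}),\qquad V=\sum\gamma_\ell^2N_\ell/u_\ell^2,\qquad U=\sum\gamma_\ell/u_\ell .$$
Consider $\sum_i\varphi(e_i-X_i'\beta+\alpha)$ for $(\beta,\alpha)$ in a ball of radius $\varrho$ in $\mathbb R^{p+1}$. For $y\ge p$, the supremum of the absolute values of its centred increments has $L^y$ norm at most $C\varrho(\sqrt{yV}+yU)$.

*Proof.* We have $|\varphi'|\le U$. The sum $\sum_\ell(x/u_\ell)^2K_{u_\ell}(x)$ is bounded, so Cauchy–Schwarz gives $\varphi'^2\le C\sum\gamma_\ell^2u_\ell^{-2}K_{u_\ell}$. For every shift $\xi$,
$$\mathbb E[K_u(e_i+\xi)\mid X_i,\sigma_i]\le a(u,\sigma_i).$$

For two parameter points at distance $\delta$ and an integer $l\ge2$, the $l$th absolute moments of the individual increments therefore sum to at most $l!\,(C\delta)^lVU^{l-2}$. By Bernstein's inequality, the centred total increment has $L^s$ norm at most $C\delta(\sqrt{sV}+sU)$ for every $s\ge1$.

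Chain through nets of radii $2^{-i}\varrho$, $i\ge1$. At stage $i$ there are at most $e^{Cpi}$ links. Taking $s=y+Cpi$ bounds the $L^y$ norm of their maximum by $C2^{-i}\varrho(\sqrt{sV}+sU)$. Sum over $i$. □

**Lemma A.3.** Let $D(\nu,\mu)=\nu\log(\nu/\mu)-\nu+\mu$ for $\nu\ge0$ and $\mu>0$.

(i) For every real $s$, $\ \nu s\le D(\nu,\mu)+\mu(e^s-1)$.

(ii) For $\bar\nu>0$ and $w\ge-\nu$,
$$D(\nu+w,\mu)\le C\{D(\nu,\bar\nu)+(\bar\nu-\mu)^2/\mu+w^2/\mu\}.$$

(iii) Let $(\nu_1,\dots,\nu_l)$ be a sum of independent nonnegative random vectors, each with coordinate sum at most one. If all $\mathbb E\nu_i>0$, then
$$\mathbb E\exp\Big\{\frac12\sum_iD(\nu_i,\mathbb E\nu_i)\Big\}\le C^l .$$

*Proof.* Part (i) is Young's inequality. Applied with $\bar\nu$ in place of $\mu$ and $s=\log(\bar\nu/\mu)$, it gives
$$D(\nu,\mu)\le2D(\nu,\bar\nu)+(\bar\nu-\mu)^2/\mu .$$
Together with $D(\mu+w,\mu)\asymp|w|\log(1+|w|/\mu)$, this proves (ii).

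For (iii), fix $\mu$. For integers $i>-\sqrt\mu$, put $x_i=(\sqrt\mu+i)^2$ and $s_i=\log(x_i/\mu)$. The smallest $x_i\ge\nu$ satisfies $D(\nu,x_i)\le4$, and for this index
$$D(\nu,\mu)\ge(\sqrt\nu-\sqrt\mu)^2\ge(|i|-1)_+^2 .$$
Since $s_i\nu-\mu(e^{s_i}-1)=D(\nu,\mu)-D(\nu,x_i)$, it follows that
$$e^{D(\nu,\mu)/2}\le\sum_ie^{4-(|i|-1)_+^2/2}\exp\{s_i\nu-\mu(e^{s_i}-1)\}.$$

Multiply these inequalities over the coordinates. By convexity and independence, for all real $t_1,\dots,t_l$,
$$\mathbb E\exp\sum_it_i\nu_i\le\exp\sum_i(e^{t_i}-1)\,\mathbb E\nu_i .$$
Taking expectations in the product proves (iii). □

## REFERENCES

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová: Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. USA *116* (2019), 5451–5460.

[2] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu: Optimal M-estimation in high-dimensional regression. Proc. Natl. Acad. Sci. USA *110* (2013), 14563–14568.

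[3] P. J. Bickel: On adaptive estimation. Ann. Statist. *10* (1982), 647–671.

[4] F. Chierichetti, A. Dasgupta, R. Kumar, and S. Lattanzi: Learning entangled single-sample Gaussians. In: Proc. SODA 2014.

[5] P. Čížek: Semiparametrically weighted robust estimation of regression models. Comput. Statist. Data Anal. *55* (2011), 774–788.

[6] S. Compton and T. Schramm: Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[7] S. Compton and G. Valiant: Near-optimal mean estimation with unknown, heteroskedastic variances. In: Proc. STOC 2024.

[8] S. Compton and G. Valiant: Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

[10] L. Devroye, S. Lattanzi, G. Lugosi, and N. Zhivotovskiy: On mean estimation for heteroscedastic random variables. Ann. Inst. Henri Poincaré Probab. Stat. *59* (2023), 1–20.

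[11] A. El Alaoui and F. Krzakala: Estimation in the spiked Wigner model: a short proof of the replica formula. In: Proc. ISIT 2018.

[12] U. Grenander: On the theory of mortality measurement, Part II. Skand. Aktuarietidskr. *39* (1956), 125–153.

[13] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant: Finite-sample maximum likelihood estimation of location. In: Proc. NeurIPS 2022.

[14] Y. Han, A. Shetty, and J. Shkrob: An empirical Bayes perspective on heteroskedastic mean estimation. Preprint, 2026.

[15] Y. Liang and H. Yuan: Learning entangled single-sample Gaussians in the subset-of-signals model. In: Proc. COLT 2020.

[16] A. Pensia, V. Jog, and P.-L. Loh: Estimating location parameters in sample-heterogeneous distributions. Inf. Inference *11* (2022), 959–1036.

[17] J. Á. Víšek: Consistency of the least weighted squares under heteroscedasticity. Kybernetika *47* (2011), 179–206.

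[18] C. S. Wallace and P. R. Freeman: Estimation and inference by compact coding. J. Roy. Statist. Soc. Ser. B *49* (1987), 240–265.

[19] E. Wolsztynski, E. Thierry, and L. Pronzato: Minimum-entropy estimation in semi-parametric models. Signal Process. *85* (2005), 937–949.
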